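\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\textit{Proof: }}{\hfill$\blacksquare$\par}

\newcommand{\setR}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\ZGL}{Z_{\mathrm{GL}}}
\newcommand{\ty}{\tilde{\bm{y}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Empirical Bayes Estimation for Group Lasso:\\ A Short Proof for Every Group Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the empirical Bayes estimator of the regularization parameter in the group lasso model with a whitened design.
For groups of size one and three, Yoshida and Watanabe proved that the estimator is infinite up to an explicit threshold on the data.
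Beyond the threshold, it is the only stationary point of the marginal likelihood and obeys an explicit upper bound.
Their proof rests on a closed form in terms of the error function and a long sign analysis.
We give a short proof of the whole theorem, including the bound, that holds for every group size.
It writes the prior as a Gaussian scale mixture and applies one elementary inequality twice.
We also show that two clauses of their companion theorem on general regularizers are false, and we prove the remaining ones.
\end{abstract}

\section{Introduction}
Lasso~\cite{tibshirani} and group lasso~\cite{yuanlin} control the complexity of a regression model by penalizing a norm of its coefficients.
The weight of the penalty must be chosen, and the empirical Bayes method chooses the weight with the largest marginal likelihood.
This weight can be infinite, in which case the coefficients are removed from the model.
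The effect is called automatic relevance determination (ARD)~\cite{mackay,tipping}.

For ridge regression with an identity design, the marginal likelihood is elementary and the threshold for ARD is known~\cite{nakajima}.
Lasso-type priors are harder to treat because they are not conjugate.
Yoshida and Watanabe solved the one-parameter lasso in~\cite{yw2018} and the group lasso with group size $m=1,3$ in~\cite[Thm.~1]{yw2025}.
For $m=3$, they express the marginal likelihood through the scaled complementary error function, and then differentiate and factor three times.
The argument involves five auxiliary polynomials of degree up to six, Sturm's theorem, and a sequence of sign charts.
For $m=1$, they refer to~\cite{yw2018}.
We know of no other proof of this theorem, and of none for other values of $m$.

Our proof never evaluates the marginal likelihood, and it starts from two known ideas.
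The first is that Laplace-type priors are Gaussian scale mixtures~\cite{andrews}, which underlies the Gibbs samplers for the Bayesian lasso~\cite{park} and group lasso~\cite{raman,kyung}.
The second is that a Laplace transform cannot create sign changes, a basic instance of variation diminishing~\cite{karlin}.
Yu~\cite{yu} combined Gaussian mixtures with variation diminishing to obtain a short proof that generalized hyperbolic densities are unimodal.
That result concerns the shape in the observation, whereas we need the shape in the hyperparameter together with a bound on the mode.
The step we add is an exact derivative, Eq.~\eqref{eq:exact}, which makes the bound follow from the same inequality as uniqueness.
The forms of both known ideas that we use are proved here.

The contributions are as follows:
\begin{enumerate}
\item We give a short, self-contained proof of~\cite[Thm.~1]{yw2025} at full strength. It treats all $m\geq1$ at once.
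\item We examine the conditional result~\cite[Thm.~2]{yw2025} for general regularizers. Two of its clauses fail, and we prove the rest.
\item We show that the bound in the first theorem has the best constant, and that the marginal likelihood need not be quasiconcave without whitening, contrary to~\cite[Conj.~1]{yw2025}.
\end{enumerate}

\section{Problem Statement}
This section fixes the model and the notation, which follow~\cite{yw2025}.

\subsection{Regularized Linear Regression Model}
Let $\bm{y}\in\setR^n$ be the response and $\Phi\in\setR^{n\times m}$ the design matrix.
The likelihood and the prior of $\bm{w}\in\setR^m$ are
\begin{equation}
\ell(\bm{w}) := \frac{e^{-\frac12\|\bm{y}-\Phi\bm{w}\|_2^2}}{(2\pi)^{n/2}},
\qquad
p(\bm{w}|\lambda) \propto e^{-\lambda h(\bm{w})},
\label{eq:model}
\end{equation}
where $\lambda>0$ and the prior is normalized for each $\lambda$.
The regularizer $h$ satisfies $\int e^{-h(\bm{w})}d\bm{w}<\infty$ and, for some $\kappa>0$, $h(a\bm{w})=|a|^\kappa h(\bm{w})$ for all $a\in\setR$.
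The choices $h(\bm{w})=\frac12\|\bm{w}\|_2^2$, $\|\bm{w}\|_1$, and $\|\bm{w}\|_2$ give the ridge, lasso, and group lasso models.

\subsection{Empirical Bayes Estimation}
The empirical Bayes estimator $\hat\lambda$ maximizes the marginal likelihood
\begin{equation}
Z(\lambda) := \int_{\setR^m} \ell(\bm{w})\,p(\bm{w}|\lambda)\,d\bm{w}.
\end{equation}
We write $\hat\lambda=\infty$ when $Z(\lambda)<Z(\infty):=\lim_{\mu\to\infty}Z(\mu)$ for every finite $\lambda$.
This is the case in which ARD occurs.
The function $Z$ is quasiconcave if $Z(\lambda_2)\geq\min\{Z(\lambda_1),Z(\lambda_3)\}$ whenever $\lambda_1<\lambda_2<\lambda_3$.
The subscript GL indicates the group lasso model.

\section{Main Theorems}
Section~\ref{sec:gl} contains the group lasso theorem and its proof.
Section~\ref{sec:general}, which is independent of it, treats general regularizers.

\subsection{Empirical Bayes Estimator for Group Lasso Model}
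\label{sec:gl}
Throughout this subsection, $h(\bm{w})=\|\bm{w}\|_2$ and the design is whitened:
\begin{equation}
\Phi^\tp\Phi=nI.
\label{eq:white}
\end{equation}
We put $\ty:=\Phi^\tp\bm{y}/\sqrt{n}$.

\begin{theorem}
\label{thm:gl}
For every $m\geq1$, the group lasso model under~\eqref{eq:white} has exactly one empirical Bayes estimator, namely
\begin{equation}
\hat\lambda_{\mathrm{GL}}=
\begin{cases}
\infty & (\text{if } \|\ty\|_2\leq\sqrt{m}),\\
\lambda^* & (\text{if } \|\ty\|_2>\sqrt{m}).
\end{cases}
\end{equation}
In the second case, $\lambda^*$ is the only zero of $d\ZGL/d\lambda$ in $(0,\infty)$, and
\begin{equation}
0<\lambda^*<\sqrt{\frac{(m+3)mn}{\|\ty\|_2^2-m}}.
\label{eq:bound}
\end{equation}
For given $m$ and $n$, the estimator depends on the data only through $\|\ty\|_2$.
\end{theorem}

The cases $m=1,3$ are~\cite[Thm.~1]{yw2025}.
The theorem follows from two propositions.
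Proposition~\ref{prop:mix} writes $\ZGL$ as an average of ridge marginal likelihoods, and Prop.~\ref{prop:sign} finds the sign of its derivative.
We use the notation
\begin{gather*}
s:=\frac{\lambda^2}{2n},\qquad
k:=\frac{m+1}{2},\qquad
\theta:=\frac{\|\ty\|_2^2-m}{m},\\
f(t):=(1+t)^{-m/2}\exp\left(-\frac{\|\ty\|_2^2}{2(1+t)}\right)\quad(t\geq0).
\end{gather*}

\begin{proposition}
\label{prop:mix}
There is a constant $c>0$, independent of $\lambda$, such that
\begin{equation}
\ZGL(\lambda)=c\int_0^\infty f(u/s)\,u^{k-1}e^{-u}\,du.
\label{eq:mix}
\end{equation}
\end{proposition}

\begin{pf}
We use the classical integral (see the Appendix)
\begin{equation}
e^{-\sqrt{2s}\,r}=\sqrt{\frac{s}{\pi}}\int_0^\infty t^{-\frac12}e^{-st-\frac{r^2}{2t}}\,dt\quad(r\geq0).
\label{eq:classical}
\end{equation}
Take $r=\|\bm{v}\|_2$ with $\bm{v}:=\sqrt{n}\,\bm{w}$.
The left side is $e^{-\lambda\|\bm{w}\|_2}$, and the integrand is the product of $t^{k-1}e^{-st}$ and $t^{-m/2}e^{-\|\bm{v}\|_2^2/(2t)}$.
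Hence the prior of $\bm{v}$ is the mixture of $\mathcal{N}(\bm{0},tI)$ over $t=u/s$, where $u$ has density $u^{k-1}e^{-u}/\Gamma(k)$.

By~\eqref{eq:white}, $\ell(\bm{w})$ is a constant multiple of $e^{-\frac12\|\ty-\bm{v}\|_2^2}$.
The mean of the latter under $\bm{v}\sim\mathcal{N}(\bm{0},tI)$ is $f(t)$, since Gaussian variances add under convolution.
Averaging over $u$ gives~\eqref{eq:mix}.
\end{pf}

\begin{proposition}
\label{prop:sign}
If $\theta\leq0$, then $d\ZGL/ds>0$ for all $s>0$.
If $\theta>0$, there is a point $s^*$ with $0<s^*<s_0:=(k+1)/\theta$ such that $d\ZGL/ds$ is positive for $s<s^*$, zero at $s^*$, and negative for $s>s^*$.
\end{proposition}

\begin{pf}
We have $0<f\leq1$, $f(\infty)=0$, and
\begin{equation}
f'(t)=\frac{m(\theta-t)}{2(1+t)^2}\,f(t).
\label{eq:fprime}
\end{equation}
In particular $f'$ is bounded, which justifies the differentiations under the integral sign below.
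Differentiating~\eqref{eq:mix} and substituting $u=st$ gives
\[
\frac{d\ZGL}{ds}=-c\,s^{k-1}J(s),\quad
J(s):=\int_0^\infty t^ke^{-st}f'(t)\,dt.
\]
If $\theta\leq0$, then $f'<0$ on $(0,\infty)$, so $J<0$ as required.

Let $\theta>0$, and let $q$ be a polynomial that is strictly increasing on $[0,\infty)$.
By~\eqref{eq:fprime}, $(q(t)-q(\theta))f'(t)<0$ for $t\neq\theta$.
Therefore
\begin{equation}
\int_0^\infty q(t)\,t^ke^{-st}f'(t)\,dt<q(\theta)J(s).
\label{eq:key}
\end{equation}

First take $q(t)=t$.
Then~\eqref{eq:key} reads $-J'(s)<\theta J(s)$, so $e^{\theta s}J(s)$ is strictly increasing.

Next take $s=s_0$ and $q(t)=t+\frac{2s_0}{m}(1+t)^2$.
From $k+1=s_0\theta$ and~\eqref{eq:fprime},
\begin{align}
\frac{d}{dt}\bigl[t^{k+1}e^{-s_0t}f(t)\bigr]
&=t^ke^{-s_0t}\bigl[tf'(t)+s_0(\theta-t)f(t)\bigr]\nonumber\\
&=q(t)\,t^ke^{-s_0t}f'(t).
\label{eq:exact}
\end{align}
The function being differentiated vanishes at $0$ and at $\infty$.
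So the left side of~\eqref{eq:key} is zero, and $J(s_0)>0$ because $q(\theta)>0$.

Finally, $\ZGL$ is positive and tends to $0$ as $s\to0$, by dominated convergence in~\eqref{eq:mix}.
Its derivative is thus positive somewhere, and there $J<0$.
The strictly increasing function $e^{\theta s}J(s)$ therefore passes from negative to positive values at a single point $s^*\in(0,s_0)$.
\end{pf}

\smallskip
\noindent\textit{Proof of Thm.~\ref{thm:gl}: }
We have $ds/d\lambda>0$, and $\theta\leq0$ means $\|\ty\|_2\leq\sqrt{m}$.
Proposition~\ref{prop:sign} thus gives both cases, with $\lambda^*=\sqrt{2ns^*}$.
The inequality $\lambda^*<\sqrt{2ns_0}$ is~\eqref{eq:bound}.
The last assertion holds because $f$ involves the data only through $\|\ty\|_2$.
\hfill$\blacksquare$

\subsection{Empirical Bayes Estimator for General Regularization Model}
\label{sec:general}
Now let $\Phi$ and $h$ be arbitrary in~\eqref{eq:model}, and put
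\[
D:=\|\Phi^\tp\bm{y}\|_2^2-\|\Phi\|_F^2,
\]
where $\|\cdot\|_F$ denotes the Frobenius norm.

\begin{theorem}
\label{thm:general}
Suppose that $p(\bm{w}|1)$ has mean $\bm{0}$ and covariance $\sigma^2I$, and that $Z$ is quasiconcave.
If $D<0$, then $\hat\lambda=\infty$.
If $D>0$, then $Z$ has exactly one maximizer, which is finite and is a zero of $dZ/d\lambda$.
\end{theorem}

The proof is in the Appendix.
It uses the expansion of $Z$ at infinity, as~\cite{yw2025} does, and we claim no new idea for it.

The statement in~\cite[Thm.~2]{yw2025} has two more clauses: that $\hat\lambda=\infty$ when $D=0$, and that $dZ/d\lambda$ has only one zero when $D>0$.
Both hold in the setting of Thm.~\ref{thm:gl}, where $D=nm\theta$, but both are false in general.
To see this, take the ridge model with $n=m=2$ and $\Phi=\diag(1,\sqrt{\rho})$, and put $t=1/\lambda$.
Then $Z$ is the density of $\mathcal{N}(\bm{0},\diag(1+t,1+\rho t))$ at $\bm{y}$, so
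\begin{equation}
2\frac{d\log Z}{dt}=\frac{y_1^2-1-t}{(1+t)^2}+\frac{\rho\,(y_2^2-1-\rho t)}{(1+\rho t)^2}.
\label{eq:ridge}
\end{equation}
\begin{enumerate}
\item For $\rho=3$ and $\bm{y}=(2,0)^\tp$, we have $D=0$, and~\eqref{eq:ridge} equals
\[
\frac{2t(1-3t)}{(1+t)^2(1+3t)}.
\]
So $Z$ is quasiconcave, but $\hat\lambda=3$ is finite.
\item For $\rho=1/13$ and $\bm{y}=(1,\sqrt{63/13})^\tp$, we have $D=50/169>0$, and~\eqref{eq:ridge} equals
\[
\frac{2(1-t)(t-5)^2}{(1+t)^2(13+t)^2}.
\]
So $Z$ is quasiconcave, but it is stationary at both $\lambda=1$ and $\lambda=1/5$.
\end{enumerate}

\section{Discussion}
\subsection{On the Bound in Theorem~\ref{thm:gl}}
The proof explains the form of the theorem.
The function $f$ is proportional to the ridge marginal likelihood at prior variance $t$, and it peaks at $\max\{\theta,0\}$.
This is why ridge and group lasso share a threshold.
The factor $m+3=2(k+1)$ appears because $s_0$ is the rate at which the gamma weight $t^ke^{-st}$ in $J$ has mean $\theta$.

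This factor cannot be lowered for any $m$.
Fix $0<\gamma<k+1$ and let $\theta\downarrow0$.
The substitution $t=\theta u$, Eq.~\eqref{eq:fprime}, and dominated convergence give
\[
\frac{J(\gamma/\theta)}{\theta^{k+2}}\to\frac{m}{2}e^{-m/2}\int_0^\infty u^k(1-u)e^{-\gamma u}\,du.
\]
The integral equals $\Gamma(k+1)\gamma^{-k-2}(\gamma-k-1)<0$.
Hence $\gamma<\theta s^*<k+1$ for all small $\theta>0$.
The ratio of $\lambda^*$ to its upper bound in~\eqref{eq:bound} therefore tends to $1$ as $\|\ty\|_2\downarrow\sqrt{m}$.

\subsection{Quasiconcavity of $Z(\lambda)$ without Whitening}
It is conjectured in~\cite[Conj.~1]{yw2025} that $Z$ is quasiconcave for ridge, lasso, and group lasso with a general design.
Gaussian variance component likelihoods are known to admit several local maxima~\cite{gross}, and the following example shows that the conjecture fails in all three models.

Let $\Phi=\diag(1,1/b)$ and $\bm{y}=(0,b)^\tp$ with $b\geq1$.
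Then $D=-b^{-2}<0$ and $Z(\infty)=\ell(\bm{0})=e^{-b^2/2}/(2\pi)$.
On the unit disk centered at $(0,b^2)^\tp$, we have $\|\bm{y}-\Phi\bm{w}\|_2\leq1$ and $\|\bm{w}/b^2\|_2\leq2$.
At $\lambda=b^{-2\kappa}$, the prior density is $b^{-4}p(\bm{w}/b^2\,|\,1)$, and $p(\cdot\,|\,1)$ is positive and continuous.
Integrating over the disk gives $Z(b^{-2\kappa})\geq c'b^{-4}$, with $c'>0$ independent of $b$.
For large $b$, this exceeds $Z(\infty)$.
All three priors satisfy the moment assumptions of Thm.~\ref{thm:general} by symmetry, so that theorem shows that $Z$ is not quasiconcave.

\section{Conclusion}
We proved the group lasso theorem of Yoshida and Watanabe, with its threshold, uniqueness statement, and upper bound, for every group size.
Once the prior is written as a Gaussian mixture, the proof comes down to the sign of $f'$ and two uses of inequality~\eqref{eq:key}.
Since quasiconcavity can fail without whitening, a natural next question is which other designs guarantee it for all data.

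\appendix

\subsection{Proof of Eq.~\eqref{eq:classical}}
For $r=0$, the identity is $\Gamma(1/2)=\sqrt{\pi}$.
For $r>0$, the variable $x=\sqrt{st}-r/\sqrt{2t}$ increases from $-\infty$ to $\infty$ as $t$ runs over $(0,\infty)$.
Thus
\[
\sqrt{\pi}=\int_{\setR}e^{-x^2}dx
=\frac12\int_0^\infty e^{-x^2}\left(\frac{\sqrt{s}}{t^{1/2}}+\frac{r}{\sqrt{2}\,t^{3/2}}\right)dt.
\]
The substitution $t\mapsto r^2/(2st)$ sends $x$ to $-x$ and shows that the two terms have equal integrals.
Hence $\sqrt{\pi}=\sqrt{s}\int_0^\infty t^{-1/2}e^{-x^2}dt$.
Inserting $x^2=st+r^2/(2t)-\sqrt{2s}\,r$ gives~\eqref{eq:classical}.

\subsection{Proof of Thm.~\ref{thm:general}}
Let $\bm{w}$ have density $p(\bm{w}|1)$, so that $\sigma^2>0$.
By homogeneity, $Z(\lambda)=G(\lambda^{-1/\kappa})$, where $G(\varepsilon):=E[\ell(\varepsilon\bm{w})]$.
The gradient and Hessian of $\ell$ are bounded and $\bm{w}$ has finite second moments, so $G$ is twice continuously differentiable, with
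\[
G'(0)=0,\qquad G''(0)=\sigma^2\tr\nabla^2\ell(\bm{0})=\sigma^2\ell(\bm{0})D.
\]
Thus $Z(\infty)=\ell(\bm{0})>0$, and when $D\neq0$ the difference $Z(\lambda)-Z(\infty)$ has the sign of $D$ for all large $\lambda$.

Let $D<0$, and suppose that $Z(\lambda_1)\geq Z(\infty)$ for some finite $\lambda_1$.
Letting $\lambda_3\to\infty$ in the definition of quasiconcavity gives $Z(\lambda_2)\geq Z(\infty)$ for every $\lambda_2>\lambda_1$, a contradiction.
So $\hat\lambda=\infty$.

Let $D>0$.
Then $\Phi\neq0$, so $\Phi\bm{w}\neq\bm{0}$ almost surely, and $Z(\lambda)\to0$ as $\lambda\to0$ by dominated convergence.
Since $Z$ exceeds $Z(\infty)$ somewhere, it attains its maximum in $(0,\infty)$.
By quasiconcavity, the maximizers form an interval.
Moreover, $Z(\lambda)\propto\lambda^{m/\kappa}\int\ell(\bm{w})e^{-\lambda h(\bm{w})}d\bm{w}$ is real analytic, because the integral is a Laplace transform that converges for all $\lambda>0$.
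As $Z$ is not constant, the interval is a single point, at which $dZ/d\lambda=0$.

\end{document}
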